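\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Linearization Principle for Hyperbolic Polymorphic\\ Population States in Smooth Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the replicator dynamics for games with $C^3$ payoffs on a box in $\mathbb R^d$. Two matrices are attached to a nondegenerate, finitely supported Nash state: $J$ governs its weights and $N$ governs the positions of its atoms. Suppose that neither has an eigenvalue on the imaginary axis. We prove that the state is asymptotically stable in the variational norm if and only if $J$ is Hurwitz. It weakly attracts a nonempty open set of positive continuous densities if and only if both $J$ and $N$ are Hurwitz; otherwise the densities it attracts form a meagre, Gaussian null set. For an open and dense set of payoffs these tests apply to every Nash state. For an open and dense set of doubly symmetric games, every trajectory with full support converges weakly to a finitely supported state, and for almost every positive continuous initial density the limit is a strongly uninvadable local maximizer of the mean payoff.
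\end{abstract}

\section{Introduction}

When a strategy is a price, a quantity or a body size, an evolutionary game has a continuum of pure strategies and a population is a probability measure on them. As in finite games, one wants to know which equilibria selection can reach. In a finite game the answer is generically read off a Jacobian. Two obstacles prevent this on a continuum. Strategies close to an equilibrium strategy are eliminated arbitrarily slowly, so there is no spectral gap. Moreover, a population with a density stays forever at the maximal variational distance from every finitely supported, or \emph{polymorphic}, state.

Much of the literature therefore gives sufficient conditions in terms of payoff inequalities. For the variational norm, \citet{Bom} used strong uninvadability, and \citet{OR1} proved Lyapunov stability of uninvadable monomorphic states. By a theorem of \citet{VS}, only finitely supported states can be asymptotically stable in this norm. Our starting point is the article of \citet{HRS}, who raise the converse question and put forward strong uninvadability as a sufficient condition for a polymorphic state. Such a condition cannot be necessary, even in finite games \citep{Zee}. It also concerns only populations in which most individuals already use exactly the equilibrium strategies.

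For populations that are spread out, the relevant topology is the weak one. Here \citet{OR2} introduced evolutionary robustness and \citet{Cre} studied neighbourhood superiority. The link with the continuous stability of \citet{Esh} was developed by \citet{CH} and \citet{CHR}. The latter treat monomorphic states in several dimensions, explicitly for quadratic payoffs and normal distributions, and by sufficient conditions in general. For the related Lotka--Volterra equations, see \citet{DJMR}, the local sufficient conditions of \citet{Rao}, and the global result of \citet{JR} for positive definite competition.

The work closest to ours is that of \citet{Gor}. He describes a population at large times as a set of narrow peaks that drift in logarithmic time. He derives equations for the drift by assuming that the weights of the peaks have relaxed and that their widths can be neglected, and he distinguishes stability of the drift from internal and external stability. Our matrix $N$ is the linearization of such drift equations. What we supply is a proof that it decides the behaviour of the full dynamics, in both directions, with no assumption about separation of time scales.

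Our results are for $C^3$ payoffs on a box in any dimension. There may be any number of atoms, and they may lie on the boundary.
\begin{enumerate}
\item A hyperbolic polymorphic Nash state (Definition~\ref{def:hyp}) is asymptotically stable in the variational norm exactly when $J$ is Hurwitz (Theorem~\ref{thm:TV}).
\item Its basin among positive continuous densities is nonempty and open when $J$ and $N$ are Hurwitz, and is negligible otherwise. This is the main result (Theorem~\ref{thm:main}).
\item For an open and dense set of payoffs, these two tests identify all asymptotically stable states and all limits that are reached from a non-negligible set of densities (Theorem~\ref{thm:class}).
\item For an open and dense set of doubly symmetric payoffs, every trajectory with full support converges. Outside a closed negligible set of positive continuous densities, the limit is a strongly uninvadable polymorphic state that locally maximizes the mean payoff in the weak topology (Theorem~\ref{thm:global}). No concavity is assumed.
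\end{enumerate}
The last statement is a generic counterpart, for a continuum of strategies, of the convergence theorem of \citet{LA}. It fails without double symmetry. In Example~\ref{ex:cycle} the unique Nash state is strongly uninvadable and asymptotically stable in the variational norm, yet almost no density converges at all.

Section~2 introduces the notation and the two matrices. Section~3 reduces the dynamics near a polymorphic state to a system with two time scales and proves the local theorems. Section~4 treats generic and doubly symmetric games, and Section~5 concludes. The Appendix contains two abstract lemmas and the transversality argument.

\section{Preliminaries and Problem Description}

Throughout, $S\subset\mathbb R^d$ is a product of nondegenerate compact intervals, $u\in C^3(S\times S)$ is the payoff function, and $\Delta$ is the set of Borel probability measures on $S$. The game is \emph{doubly symmetric} if $u(x,x')=u(x',x)$. Put
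\[
UQ(x)=\int_S u(x,x')\,Q(dx'),\qquad E(R,Q)=\int_S UQ\,dR .
\]
The map $U$ is continuous from $\Delta$, with the weak topology, to $C^2(S)$. A state $P$ is a \emph{Nash state} if $UP\le E(P,P)$ on $S$. The replicator dynamics $Q'=(UQ-E(Q,Q))\,Q$ is well posed \citep{OR1}, and its solutions satisfy
\begin{equation}\label{eq:sol}
Q(t)(dx)=\exp\Big(\int_0^t\big[UQ(s)(x)-E(Q(s),Q(s))\big]\,ds\Big)\,Q(0)(dx).
\end{equation}
We write $\bar Q(t)=t^{-1}\int_0^tQ(s)\,ds$, and $\|Q-P\|$ for the variational distance. The letters $c,C$ denote positive constants whose values may change.

\begin{definition}
A state $P$ is \emph{strongly uninvadable} if $E(P,Q)>E(Q,Q)$ whenever $\|Q-P\|$ is positive and small enough. It is \emph{asymptotically stable} if, in the variational norm, it is a Lyapunov stable rest point and attracts a neighbourhood of itself.
\end{definition}

Consider a polymorphic Nash state
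\[
P^*=\alpha_1\delta_{x_1}+\dots+\alpha_k\delta_{x_k},
\]
with $k\ge1$, positive weights and distinct atoms, and put $f^*=UP^*$ and $c^*=E(P^*,P^*)$. A coordinate of $x_i$ is \emph{active} if it is an endpoint of its interval. The other coordinate directions span the tangent space $T_i$ of the open face of $S$ that contains $x_i$. We denote the gradient along $T_i$ by $\nabla_i$. Thus $f^*(x_i)=c^*$ and $\nabla_if^*(x_i)=0$.

\begin{definition}\label{def:nd}
The Nash state $P^*$ is \emph{nondegenerate} if
\begin{itemize}
\item[(a)] $x_1,\dots,x_k$ are the only maximizers of $f^*$;
\item[(b)] the partial derivatives of $f^*$ at each $x_i$ in the active coordinates are nonzero;
\item[(c)] for each $i$, the negative $A_i$ of the Hessian of $f^*$ at $x_i$ along $T_i$ is positive definite.
\end{itemize}
\end{definition}

Let $Y=\{y\in\mathbb R^k:\sum_iy_i=0\}$ and $Z=T_1\times\dots\times T_k$. To first order, changing the weights by $y\in Y$ and the positions by $z\in Z$ changes $\int a\,dP^*$ and $UP^*$ by
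\[
\ell_{y,z}(a)=\sum_j\big(y_ja(x_j)+\alpha_jz_j\cdot\nabla a(x_j)\big)
\quad\text{and}\quad
\Lambda(y,z)(x)=\ell_{y,z}\big(u(x,\cdot)\big),
\]
respectively. Note that $\Lambda(y,z)\in C^2(S)$. Define $\Pi:C^2(S)\to Y$ and $\Xi:C^2(S)\to Z$ by
\[
(\Pi h)_i=\alpha_i\Big(h(x_i)-\int h\,dP^*\Big),\qquad (\Xi h)_i=A_i^{-1}\nabla_ih(x_i).
\]
The vector $\Xi h$ is the first-order displacement of the local maximizers when $f^*$ becomes $f^*+h$. Set
\[
Jy=\Pi\Lambda(y,0),\qquad Kz=\Pi\Lambda(0,z),
\]
and, when $J$ is invertible,
\[
Bz=\Lambda(-J^{-1}Kz,z),\qquad N=\Xi B-I .
\]
The operator $J$ is the Jacobian at $\alpha$ of the replicator dynamics of the finite game on $\{x_1,\dots,x_k\}$. To interpret $N$, displace the atoms by $z$ and let the weights return to equilibrium. Then $Nz$ points from the displaced atoms to the new local maximizers of the payoff.

\begin{definition}\label{def:hyp}
A nondegenerate Nash state is \emph{hyperbolic} if neither $J$ nor $N$ has an eigenvalue on the imaginary axis.
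\end{definition}

An operator is \emph{Hurwitz} if all its eigenvalues have negative real part. This holds vacuously on a space of dimension zero. We shall also use the operator
\begin{equation}\label{eq:H}
H(y,z)=\big(\Pi\Lambda(y,z),\ \Xi\Lambda(y,z)-z\big)
\end{equation}
on $Y\times Z$. Its upper left block is $J$, and the corresponding Schur complement is $N$. In particular, $H$ is invertible at a hyperbolic state.

For $\phi\in C(S)$, let $\mu[\phi]$ be the state with Lebesgue density proportional to $e^\phi$, and let $Q^\phi(t)$ be the trajectory starting there. Every positive continuous density arises in this way. We give $C(S)$ the supremum norm.

\begin{definition}
The \emph{basin} of a state $P$ is $\mathcal B(P)=\{\phi\in C(S):Q^\phi(t)\to P\text{ weakly}\}$. A subset of $C(S)$ is \emph{negligible} if it is covered by countably many Lipschitz hypersurfaces, that is, graphs of real Lipschitz functions over closed hyperplanes.
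\end{definition}

A Lipschitz hypersurface is closed, and there is a nonempty open set of directions in which every line meets it at most once. Hence negligible sets are meagre. They are also null for every Gaussian measure on $C(S)$ with full support, since such a measure has atomless conditional laws along each of its Cameron--Martin directions, and these directions are dense. See \citet{BL} for background.

Our problem is to decide when $P^*$ is asymptotically stable, and when $\mathcal B(P^*)$ is not negligible.

\section{Stability and Basins of Polymorphic Population States}

In this section $P^*$ is a nondegenerate Nash state. Fix a Borel partition $S_1,\dots,S_k$ of $S$ in which $S_i$ contains a neighbourhood of $x_i$ in $S$. For $x\in S_i$ write $x-x_i=v+\nu$, with $v\in T_i$ and $\nu\perp T_i$. Taylor's formula and Definition~\ref{def:nd} give
\begin{equation}\label{eq:growth}
c^*-f^*(x)\ge c\,(|v|^2+|\nu|),\qquad x\in S_i .
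\end{equation}

\subsection{Populations near a Polymorphic State}

For $t\ge1$, $\phi\in C(S)$ and $h\in C^2(S)$, let $\Gamma_i=\Gamma_i(t,\phi,h)$ be the measure $\mu[\phi+t(f^*+h)]$ conditioned on $S_i$. We begin with a uniform version of Laplace's method.

\begin{lemma}\label{lem:laplace}
Let $t\to\infty$, $\phi\to\phi_0$ in $C(S)$ and $h\to0$ in $C^2(S)$. Then $\Gamma_i\to\delta_{x_i}$ weakly, and
\[
t\Cov_{\Gamma_i}(a,b)\longrightarrow\nabla_ia(x_i)\cdot A_i^{-1}\nabla_ib(x_i)
\]
uniformly for $a,b$ in any compact subset of $C^1(S)$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat sequences $t_n,\phi_n,h_n$ as in the statement, together with $a_n\to a$ and $b_n\to b$ in $C^1(S)$. Let $\xi_n$ maximize $f_n=f^*+h_n$ on the closure of $S_i$. By (a), $\xi_n\to x_i$. By (b), $\xi_n$ lies in the same open face as $x_i$ for large $n$, and so $\nabla_if_n(\xi_n)=0$.

Write $x-\xi_n=v+\nu$ with $v\in T_i$ and $\nu\perp T_i$. For large $n$,
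\[
f_n(x)-f_n(\xi_n)\le-c\,(|v|^2+|\nu|),\qquad x\in S_i,
\]
with $c$ independent of $n$. This follows from Taylor's formula, (b) and (c) in a fixed small ball around $x_i$, and from (a) outside that ball.

Substitute $v=t_n^{-1/2}v'$ and $\nu=t_n^{-1}\nu'$. The rescaled domains exhaust the product of $T_i$ with the orthant of inward normal directions. The density of $\Gamma_i$, divided by its value at $\xi_n$, is at most $Ce^{-c(|v'|^2+|\nu'|)}$ and converges pointwise to
\[
\exp\big(-\tfrac12v'\cdot A_iv'+\nabla f^*(x_i)\cdot\nu'\big).
\]
The function $t_n^{1/2}(a_n(x)-a_n(\xi_n))$ is bounded in modulus by $C(|v'|+|\nu'|)$ and converges to $\nabla_ia(x_i)\cdot v'$. The same holds for $b_n$. Both claims follow by dominated convergence.
\end{proof}

We now introduce coordinates for trajectories. Suppose that $Q(T)=\mu[\phi+T(f^*+h_T)]$ for some $T\ge1$, $\phi\in C(S)$ and $h_T\in C^2(S)$. For $t\ge T$ define $y(t)\in Y$ and $h(t)\in C^2(S)$ by
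\begin{equation}\label{eq:rep}
y_i(t)=Q(t)(S_i)-\alpha_i,\qquad t\,(f^*+h(t))=T(f^*+h_T)+\int_T^tUQ(s)\,ds .
\end{equation}
We call $(\phi,y(t),h(t))$ a \emph{representation} of the trajectory. Representations are not unique, and this freedom will be useful. Put
\[
p_i=\alpha_i+y_i,\qquad \mathcal Q=\sum_ip_i\,\Gamma_i(t,\phi,h),\qquad
e_i=\int U\mathcal Q\,d\Gamma_i,\qquad F_i=p_i\Big(e_i-\sum_jp_je_j\Big).
\]
By \eqref{eq:sol} we have $Q(t)=\mathcal Q$ along a representation. Hence every representation solves the exact system
\begin{equation}\label{eq:exact}
y'=F,\qquad t\,h'=U\mathcal Q-f^*-h .
\end{equation}

Call a map $R(t,\phi,y,h)$ a \emph{remainder} if it is $C^1$ in $(\phi,y,h)\in C(S)\times Y\times C^2(S)$ and if, for every $\phi_0$, both $R$ and its derivative in these variables tend to zero in norm as $(t,\phi,y,h)\to(\infty,\phi_0,0,0)$.

\begin{lemma}\label{lem:remainder}
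The maps $U\mathcal Q-f^*-\Lambda(y,\Xi h)$ and $F-\Pi\Lambda(y,\Xi h)$ are remainders, with values in $C^2(S)$ and in $Y$.
\end{lemma}

\begin{proof}
Both maps are smooth. By Lemma~\ref{lem:laplace}, $\mathcal Q\to P^*$ weakly, so $U\mathcal Q\to f^*$, $e_i\to c^*$ and $F\to0$.

Take a direction $(\psi,\hat y,\eta)$ of norm at most one. The derivative of $\int a\,d\Gamma_i$ in this direction is $\Cov_{\Gamma_i}(a,\psi+t\eta)$. Let $a$ range over a compact subset of $C^1(S)$. By Lemma~\ref{lem:laplace},
\[
|\Cov_{\Gamma_i}(a,\psi)|\le\Var_{\Gamma_i}(a)^{1/2}=O(t^{-1/2}).
\]
The unit ball of $C^2(S)$ is relatively compact in $C^1(S)$. The same lemma therefore shows that the derivative tends to $\nabla a(x_i)\cdot(\Xi\eta)_i$, uniformly in $a$ and in the direction.

The functions $\partial_x^\beta u(x,\cdot)$, with $x\in S$ and $|\beta|\le2$, form a compact subset of $C^1(S)$. Hence the derivative of $U\mathcal Q$ tends to $\lambda=\Lambda(\hat y,\Xi\eta)$ in $C^2(S)$. The functions $U\mathcal Q$ also stay in a compact subset of $C^1(S)$, so the derivative of $e_i$ tends to
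\[
\lambda(x_i)+\nabla f^*(x_i)\cdot(\Xi\eta)_i=\lambda(x_i).
\]
Since all the $e_i$ have the same limit and $\sum_j\hat y_j=0$, the derivative of $F$ tends to $\Pi\lambda$. All these limits are uniform in the direction.
\end{proof}

Suppose that $J$ is invertible, and associate with $(y,h)$ the vectors
\[
z=\Xi h,\qquad w=y+J^{-1}Kz .
\]
Then $\Pi\Lambda(y,z)=Jw$ and $\Lambda(y,z)=Bz+\Lambda(w,0)$. By Lemma~\ref{lem:remainder}, system \eqref{eq:exact} gives
\begin{equation}\label{eq:cascade}
\begin{aligned}
w'&=Jw+R_1,\\
t\,z'&=Nz+\Xi\Lambda(w,0)+R_2,\\
t\,h'&=-h+Bz+\Lambda(w,0)+R_3,
\end{aligned}
\end{equation}
with remainders $R_1,R_2,R_3$. The second line is $\Xi$ applied to the third. In the first line, $J^{-1}Kz'$ has been absorbed into $R_1$. This is allowed because $z'$ is $t^{-1}$ times the sum of a bounded linear map and a remainder.

\subsection{Stability of $P^*$ in the Variational Norm}

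When the population already has large atoms at $x_1,\dots,x_k$, only $J$ matters.

\begin{theorem}\label{thm:TV}
Let $P^*$ be a nondegenerate Nash state. If $J$ is Hurwitz, then $P^*$ is asymptotically stable. If $J$ has an eigenvalue with positive real part, then $P^*$ is not Lyapunov stable.
\end{theorem}

\begin{proof}
The states supported on $\{x_1,\dots,x_k\}$ form an invariant simplex on which the Jacobian is $J$. This gives the second assertion.

Let $J$ be Hurwitz, and put $\rho(x)=|x-x_i|$ on $S_i$. For $Q$ close to $P^*$ in norm, set
\[
p_i=Q(S_i),\quad a_i=Q(\{x_i\}),\quad y=p-\alpha,\quad
m_0=1-\sum_ia_i,\quad m_j=\int\rho^j\,dQ\quad(j=1,2).
\]
The Cauchy--Schwarz inequality gives $m_1^2\le m_0m_2$. Moving the mass of each $S_i$ to $x_i$ shows that $UQ=f^*+\Lambda(y,0)+O(m_1)$ in $C^1(S)$. Consequently, along a trajectory,
\[
y'=Jy+O(|y|^2+m_1),\qquad \omega:=\max_S|\nabla(UQ-f^*)|\le C(|y|+m_1).
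\]
By \eqref{eq:growth} there is $c_1>0$ such that, for $x\in S_i$,
\begin{equation}\label{eq:relative}
UQ(x)-UQ(x_i)\le-c_1\rho^2+\omega\rho\le-\frac{c_1}2\rho^2+\frac{\omega^2}{2c_1}.
\end{equation}
Thus $L=\sum_i\log(p_i/a_i)$ satisfies
\[
L'=\sum_i\frac1{p_i}\int_{S_i}\big(UQ(x)-UQ(x_i)\big)\,Q(dx)\le-c_1m_2+C\omega m_1 .
\]
Choose a positive definite quadratic form $\Theta$ on $Y$ with $\nabla\Theta(y)\cdot Jy=-|y|^2$. Then
\[
(L+\Theta(y))'\le-c_1m_2-|y|^2+C\big(|y|^3+|y|m_1+m_1^2\big)\le-\tfrac12\big(c_1m_2+|y|^2\big)
\]
when $m_0$ and $|y|$ are small. The last step uses Young's inequality and $m_1^2\le m_0m_2$.

Near $P^*$, the function $L+\Theta(y)$ is comparable to $m_0+|y|^2$, and $\|Q-P^*\|$ is comparable to $m_0+|y|$. Lyapunov stability follows. Along trajectories starting close to $P^*$ we also obtain $\int_0^\infty(m_2+|y|^2)\,dt<\infty$. Hence $\int_0^\infty\omega^2dt<\infty$, and $y\to0$ because $y'$ is bounded. Finally, \eqref{eq:sol} and \eqref{eq:relative} give
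\[
m_0(t)\le\exp\Big(\frac1{2c_1}\int_0^\infty\omega^2ds\Big)\sum_i\frac1{a_i(0)}\int_{S_i\setminus\{x_i\}}e^{-c_1t\rho^2/2}\,dQ(0).
\]
The right side tends to zero by dominated convergence.
\end{proof}

\begin{remark}
If $P^*$ is strongly uninvadable, then $\sum_iy_i(Jy)_i/\alpha_i=\sum_{i,j}y_iy_ju(x_i,x_j)<0$ for nonzero $y\in Y$, so $J$ is Hurwitz. For nondegenerate states of smooth games, Theorem~\ref{thm:TV} thus contains the criterion of \citet{HRS}. They state it for all bounded measurable payoffs; we neither use nor assert it in that generality.
\end{remark}

\subsection{The Basin of $P^*$}

When the population has a density, the peaks are free to move and $N$ matters as well.

\begin{theorem}\label{thm:main}
Let $P^*$ be a hyperbolic Nash state.
\begin{itemize}
\item[(i)] If $J$ and $N$ are Hurwitz, then $\mathcal B(P^*)$ is nonempty and open. Every weak neighbourhood of $P^*$ contains a state $\mu[\phi]$ with $\phi\in\mathcal B(P^*)$.
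\item[(ii)] Otherwise $\mathcal B(P^*)$ is negligible.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the flow on log-densities.}
The vector field $\phi\mapsto U\mu[\phi]$ on $C(S)$ is smooth. Its derivative sends $\psi$ to the function $x\mapsto\Cov_{\mu[\phi]}(u(x,\cdot),\psi)$, so it is globally Lipschitz. It generates a flow of $C^1$ diffeomorphisms $\Phi_t$ of $C(S)$, and $Q^\phi(t)=\mu[\Phi_t\phi]$. We have
\[
\Phi_t\phi=\phi+t\,(f^*+h^\phi(t)),\qquad h^\phi(t)=U\bar Q^\phi(t)-f^* .
\]
This defines the \emph{canonical} representation $(\phi,y^\phi(t),h^\phi(t))$. For fixed $t$ it depends continuously on $\phi$, with $h^\phi(t)$ measured in $C^2(S)$. If $\phi\in\mathcal B(P^*)$, then $(y^\phi(t),h^\phi(t))\to0$. Conversely, by Lemma~\ref{lem:laplace}, a trajectory converges weakly to $P^*$ if it has some representation with $(y(t),h(t))\to0$.

\emph{Step 2: an adapted norm.}
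Split $Y=Y^-\oplus Y^+$ and $Z=Z^-\oplus Z^+$ into the stable and unstable subspaces of $J$ and $N$. Choose $\gamma\in(0,1]$ and norms on these four spaces with the following property. For $s\ge0$, the operators $e^{sJ},e^{sN}$ on the stable spaces and $e^{-sJ},e^{-sN}$ on the unstable spaces have norm at most $e^{-\gamma s}$. For $0<\kappa\le1$ put
\[
V^+(y,h)=\max\{|w^+|,\kappa|z^+|\},\qquad
V^-(y,h)=\max\{|w^-|,\kappa|z^-|,\kappa^2\|h\|_{C^2}\}.
\]
Then $V=\max\{V^+,V^-\}$ is an equivalent norm on $Y\times C^2(S)$.

By \eqref{eq:cascade}, each of the five components $q=w^\pm,\ \kappa z^\pm,\ \kappa^2h$ solves an equation
\begin{equation}\label{eq:comp}
\frac{dq}{d\tau}=Mq+b(t,\phi,y,h).
\end{equation}
Here $\tau=t$ for $w^\pm$ and $\tau=\log t$ for the others, and $M$ is a restriction of $J$ or $N$, or is $-I$. The estimates of Lemma~\ref{lem:voc} involve only suprema and upper limits, so the two clocks cause no difficulty.

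Each $b$ is the sum of a remainder and a linear term bounded by $C\kappa V(y,h)$, with $C$ independent of $\kappa$. Fix $\kappa$ with $C\kappa\le\gamma/4$. In case (ii) we require \eqref{eq:kappa} below as well. Fix also smooth functions $0\le\chi_i\le1$ that equal one near $x_i$ and vanish outside $S_i$.

Given $\phi_0\in C(S)$, we can choose $\delta>0$ and then $T_0\ge1$ so that the following holds for $t\ge T_0$ on the convex set
\[
\mathcal D=\{(\phi,y,h):\|\phi-\phi_0\|_\infty<\delta,\ V(y,h)<\delta\}.
\]
First, $p_i\ge\alpha_i/2$ and $\int\chi_i\,d\Gamma_i\ge1/2$. Second, each of the five forcing terms satisfies
\begin{gather}
|b(t,\phi,y,h)-b(t,\tilde\phi,\tilde y,\tilde h)|\le\tfrac\gamma2\max\{\|\phi-\tilde\phi\|_\infty,\ V(y-\tilde y,h-\tilde h)\},\label{eq:lip}\\
|b(t,\phi_0,0,0)|\le\gamma\delta/4.\label{eq:small}
\end{gather}
Inequality \eqref{eq:lip} is the mean value inequality combined with the definition of a remainder. Note also that $b(t,\phi,0,0)\to0$ as $t\to\infty$, for every fixed $\phi$.

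\emph{Step 3: proof of (i).}
Here $V=V^-$. Suppose that a representation lies in $\mathcal D$ at a time $T\ge T_0$. While it stays there, $|b|\le3\gamma\delta/4$ by \eqref{eq:lip} and \eqref{eq:small}. Lemma~\ref{lem:voc}(i) gives
\[
V(y(t),h(t))\le\max\{V(y(T),h(T)),\,3\delta/4\}<\delta,
\]
so the representation never leaves $\mathcal D$. Comparing with $(\phi,0,0)$ in \eqref{eq:lip}, we get $|b|\le\frac\gamma2V+o(1)$. The same lemma yields $\limsup V\le\frac12\limsup V$. Hence $V\to0$ and the trajectory converges to $P^*$.

Let $\phi_0\in\mathcal B(P^*)$. Its canonical representation lies in the corresponding set $\mathcal D$ at some time $T\ge T_0$. So does that of every nearby $\phi$. Thus $\mathcal B(P^*)$ is open.

To find elements of the basin, take $\phi_0=0$ and consider
\[
I_i(T,\theta)=\int_{S_i}e^{T(f^*-c^*+\theta\chi_i)}\,dx .
\]
As $T\to\infty$, this tends to $0$ for $\theta=0$ and to $\infty$ for each $\theta>0$. For large $T$ there are therefore numbers $\theta_i(T)\to0$ with $I_i(T,\theta_i(T))=\alpha_i$. Put $h_T=\sum_i\theta_i(T)\chi_i$. The dynamics is autonomous, so we may regard $\mu[T(f^*+h_T)]$ as the state at time $T$. It has the representation $(0,0,h_T)$, which lies in $\mathcal D$ for large $T$. Hence $T(f^*+h_T)\in\mathcal B(P^*)$. By Lemma~\ref{lem:laplace}, these states tend weakly to $P^*$ as $T\to\infty$.

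\emph{Step 4: a cone inequality.}
Suppose that two representations stay in $\mathcal D$ for all $t\ge T$, where $T\ge T_0$. Let $\phi,\tilde\phi$ be their first components and let $\zeta(t)$ be the difference of their $(y,h)$ components. Put
\[
\sigma=\max\Big\{\|\phi-\tilde\phi\|_\infty,\ \sup_{t\ge T}V(\zeta(t))\Big\}<\infty .
\]
Subtract the equations \eqref{eq:comp}, and apply \eqref{eq:lip} and Lemma~\ref{lem:voc}. For $t\ge T$ we get
\[
V^+(\zeta(t))\le\sigma/2,\qquad V^-(\zeta(t))\le\max\{V^-(\zeta(T)),\sigma/2\}.
\]
It follows that $\sigma\le\max\{\|\phi-\tilde\phi\|_\infty,V^-(\zeta(T))\}$, and hence
\begin{equation}\label{eq:cone}
V^+(\zeta(T))\le\tfrac12\max\{\|\phi-\tilde\phi\|_\infty,\ V^-(\zeta(T))\}.
\end{equation}

\emph{Step 5: proof of (ii).}
For $\phi_0\in C(S)$ and an integer $T\ge T_0$, let
\[
\mathcal E=\{\phi:\|\phi-\phi_0\|_\infty<\delta,\ V(y^\phi(t),h^\phi(t))\le\delta/2\text{ for all }t\ge T\}.
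\]
Since $C(S)$ is separable, countably many such sets cover $\mathcal B(P^*)$. We verify the hypothesis of Lemma~\ref{lem:cone} for $\mathcal E$.

Fix a nonzero pair $(\hat w,\hat z)\in Y^+\times Z^+$, put $\hat y=\hat w-J^{-1}K\hat z$, and fix $\eta_0\in C^2(S)$ with $\Xi\eta_0=\hat z$. These choices depend only on the game and on $P^*$. Let $\phi\in\mathcal E$, and let $p_i,\Gamma_i$ belong to $Q^\phi(T)$. Choose numbers $\theta_i$ such that $\eta=\eta_0+\sum_i\theta_i\chi_i$ satisfies
\begin{equation}\label{eq:eta}
\int\eta\,d\Gamma_i=\frac{\hat y_i}{Tp_i},\qquad i=1,\dots,k .
\end{equation}
Then $\Xi\eta=\hat z$ and $|\theta_i|\le2\|\eta_0\|_\infty+4|\hat y_i|/\alpha_i$. Thus $\|\eta\|_{C^2}\le C_0$, where $C_0$ does not depend on $\kappa$, $\phi_0$, $T$ or $\phi$. The additional requirement on $\kappa$ in Step 2 is
\begin{equation}\label{eq:kappa}
\kappa^2C_0\le\max\{|\hat w|,\kappa|\hat z|\},
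\end{equation}
which holds for all small $\kappa$. It ensures that
\begin{equation}\label{eq:inside}
V^-(\hat y,\eta)\le V^+(\hat y,\eta),\qquad V^+(\hat y,\eta)>0 .
\end{equation}

Put $\psi=D\Phi_T(\phi)^{-1}(T\eta)$. Suppose that $\phi_n=\phi+s_n\psi_n\in\mathcal E$, where $s_n\downarrow0$ and $\psi_n\to\psi$. Then $\Phi_T\phi_n=\Phi_T\phi+s_nT\eta+o(s_n)$ in $C(S)$. Equivalently,
\[
\Phi_T\phi_n=\tilde\phi_n+T\big(f^*+h^\phi(T)+s_n\eta\big),\qquad\|\tilde\phi_n-\phi\|_\infty=o(s_n).
\]
This gives a second representation $(\tilde\phi_n,y^{\phi_n},\tilde h_n)$ of $Q^{\phi_n}$. By \eqref{eq:rep},
\[
\tilde h_n(t)-h^{\phi_n}(t)=\frac Tt\big(h^\phi(T)+s_n\eta-h^{\phi_n}(T)\big),
\]
which tends to zero in $C^2(S)$ as $n\to\infty$, uniformly in $t\ge T$. For large $n$ the second representation therefore stays in $\mathcal D$. By \eqref{eq:eta},
\[
y_i^{\phi_n}(T)-y_i^\phi(T)=s_nTp_i\Big(\int\eta\,d\Gamma_i-\sum_jp_j\int\eta\,d\Gamma_j\Big)+o(s_n)=s_n\hat y_i+o(s_n).
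\]
Apply \eqref{eq:cone} to this representation and the canonical one of $\phi$. Dividing by $s_n$ and letting $n\to\infty$ gives $V^+(\hat y,\eta)\le\frac12V^-(\hat y,\eta)$, contrary to \eqref{eq:inside}. So no such sequence exists, and $\mathcal E$ is negligible by Lemma~\ref{lem:cone}.
\end{proof}

The next two examples show that strong uninvadability is neither sufficient nor necessary for a non-negligible basin. The first adds confining terms and one interaction term to a payoff considered by \citet[Example~2]{HRS}.

\begin{example}
Let $S=[-2,2]$, $s(x)=x^2-1$ and
\[
u(x,x')=-xx'-s(x)^2-s(x')^2+\beta s(x)s(x'),\qquad P^*=\tfrac12(\delta_{-1}+\delta_1).
\]
Then
\[
E(P^*,Q)-E(Q,Q)=\int s^2dQ+\Big(\int x\,dQ\Big)^2-\beta\Big(\int s\,dQ\Big)^2 .
\]
Since $(\int s\,dQ)^2\le Q(s\ne0)\int s^2dQ$, the state $P^*$ is strongly uninvadable for every $\beta$. We have $f^*=-s^2$, $A_1=A_2=8$, $J=-I$ and $Bz=\beta(z_2-z_1)s$. So $N$ has the eigenvalues $-1$ and $\beta/2-1$.

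Thus $P^*$ is always asymptotically stable. Its basin is nonempty and open for $\beta<2$, and negligible for $\beta>2$. For $1<\beta<2$, the states $Q=\frac12(\delta_{-a}+\delta_a)$ with $a$ near $1$, $a\ne1$, satisfy $E(P^*,Q)<E(Q,Q)$. In this range $P^*$ attracts an open set of densities without being superior in any weak neighbourhood.
\end{example}

\begin{example}
Take three interior points $x_1,x_2,x_3$ of an interval, and a smooth partition of unity with $\omega_i=1$ near $x_i$. Using the matrix of \citet{Zee}, let
\[
u(x,x')=\sum_{i,j}a_{ij}\,\omega_i(x)\omega_j(x')-\prod_i(x-x_i)^2,\qquad
(a_{ij})=\begin{pmatrix}0&6&-4\\-3&0&5\\-1&3&0\end{pmatrix}.
\]
The state with equal weights at the three points is a nondegenerate Nash state. The eigenvalues of $J$ are $(-1\pm\mathrm i\sqrt2)/3$, and $N=-I$. So the state is asymptotically stable and has a nonempty open basin. It is not even evolutionarily stable, since $\sum a_{ij}y_iy_j=5$ for $y=(1,0,-1)$.
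\end{example}

\section{Generic Games and Global Convergence}

\subsection{Regular Games}

\begin{definition}
A hyperbolic Nash state is \emph{regular} if, for every nonempty $\mathcal I\subset\{1,\dots,k\}$, the matrix
\begin{equation}\label{eq:border}
\begin{pmatrix}(u(x_i,x_j))_{i,j\in\mathcal I}&\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}
\end{equation}
is invertible. A payoff function is \emph{regular} if all its Nash states are finitely supported and regular.
\end{definition}

The following auxiliary fact is a transversality statement in the tradition of \citet{Har}; on generic finiteness of supports, compare \citet{Gor}. A proof is given in the Appendix.

\begin{proposition}\label{prop:generic}
Regular payoffs are open and dense in $C^3(S\times S)$. Regular doubly symmetric payoffs are open and dense among the doubly symmetric ones. A regular payoff has finitely many Nash states.
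\end{proposition}

We also need the familiar fact that the replicator dynamics is an approximate best reply to its own time average \citep[see][]{HSV}. Put $\bar E(t)=t^{-1}\int_0^tE(Q(s),Q(s))\,ds$.

\begin{lemma}\label{lem:regret}
If $Q(0)$ has support $S$, then, as $t\to\infty$,
\[
\bar E(t)\le E(Q(t),\bar Q(t))\le\max_SU\bar Q(t)\le\bar E(t)+o(1).
\]
In particular, if $Q(t)$ converges weakly, its limit is a Nash state.
\end{lemma}

\begin{proof}
By \eqref{eq:sol}, $Q(t)$ has the density $\exp(t\,U\bar Q(t)-t\bar E(t))$ with respect to $Q(0)$. The first inequality says that relative entropy is nonnegative, and the second is clear. The functions $U\bar Q(t)$ have a common Lipschitz constant, and balls of a fixed radius centred in $S$ have $Q(0)$-mass bounded below. For each $\varepsilon>0$, integrating the density near a maximizer therefore gives
\[
1\ge c_\varepsilon\exp\big(t\,[\max_SU\bar Q(t)-\varepsilon-\bar E(t)]\big).
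\]
This proves the third inequality. If $Q(t)\to P$, passing to the limit gives $\max_SUP=E(P,P)$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $u$ be regular.
\begin{itemize}
\item[(i)] A population state is asymptotically stable if and only if it is a Nash state at which $J$ is Hurwitz.
\item[(ii)] Every Nash state at which $J$ and $N$ are Hurwitz has a nonempty open basin. The union of the basins of all other population states is negligible.
\end{itemize}
\end{theorem}

\begin{proof}
An asymptotically stable state $P$ attracts $(1-\varepsilon)P+\varepsilon\mu[0]$ for small $\varepsilon>0$. So it is a Nash state by Lemma~\ref{lem:regret}, and (i) follows from Theorem~\ref{thm:TV}. By the same lemma, only Nash states have nonempty basins. They are finite in number, so (ii) follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}\label{ex:cycle}
Let $S=[-1,1]^2$ and
\[
u(x,x')=-\tfrac12|x|^2+x\cdot Mx',\qquad M=\begin{pmatrix}2&-3\\3&2\end{pmatrix}.
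\]
Best replies are unique, so a Nash state has the form $\delta_x$, where $x$ is the projection of $Mx$ onto $S$. If the first coordinate of $x$ were $1$, this equation would force the second to be $1$ and then the first to be $-1$. Rotation through right angles excludes the rest of the boundary. Hence $\delta_0$ is the only Nash state. It is strongly uninvadable, because
\[
E(\delta_0,Q)-E(Q,Q)=\tfrac12\int|x|^2dQ-2\Big|\int x\,dQ\Big|^2>0\quad\text{when }0<Q(x\ne0)<\tfrac14 .
\]
Here $Y=\{0\}$, and $N=M-I$ has the eigenvalues $1\pm3\mathrm i$. The game is regular and $\delta_0$ is asymptotically stable. Nevertheless, $Q^\phi(t)$ has no weak limit for $\phi$ outside a negligible set. By Step 1 of the proof of Proposition~\ref{prop:generic}, this nonconvergence persists under all $C^3$-small changes of the payoff.
\end{example}

\subsection{Doubly Symmetric Games}

In doubly symmetric games the condition of Theorem~\ref{thm:main} has a static meaning.

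\begin{lemma}\label{lem:max}
Let the game be doubly symmetric and let $P^*$ be a hyperbolic Nash state. Then $J$ and $N$ are Hurwitz if and only if $P^*$ is a strict local maximizer of $Q\mapsto E(Q,Q)$ in the weak topology. In that case $P^*$ is strongly uninvadable.
\end{lemma}

\begin{proof}
Put $|z|_A^2=\sum_i\alpha_iz_i\cdot A_iz_i$. Give $Y\times Z$ the inner product whose squared norm is $\sum_iy_i^2/\alpha_i+|z|_A^2$. Then $\ell_{y,z}(h)=\langle(y,z),(\Pi h,\Xi h)\rangle$. By symmetry of $u$, the operator $H$ of \eqref{eq:H} is self-adjoint, with quadratic form
\[
q(y,z)=\ell_{y,z}(\Lambda(y,z))-|z|_A^2 .
\]
By the Schur complement criterion, $J$ and $N$ are Hurwitz exactly when $q$ is negative definite. With $G=\int(c^*-f^*)\,dQ$ we have
\begin{equation}\label{eq:energy}
E(Q,Q)-c^*=-2G+E(Q-P^*,Q-P^*).
\end{equation}
For $Q=\sum_i(\alpha_i+sy_i)\delta_{x_i+sz_i}$ this equals $s^2q(y,z)+o(s^2)$. At a local maximizer we thus have $q\le0$, and $q$ is negative definite because $H$ is invertible.

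Conversely, let $q$ be negative definite. Choose $\varepsilon\in(0,\frac12)$ such that $q+3\varepsilon|z|_A^2$ is negative definite too. In the notation of \eqref{eq:growth}, choose neighbourhoods $O_i\subset S_i$ of $x_i$ on which $2(c^*-f^*)\ge(1-\varepsilon)\,v\cdot A_iv$. For $Q\in\Delta$ put
\[
y_i=Q(S_i)-\alpha_i,\qquad z_i=\alpha_i^{-1}\int_{O_i}v\,dQ .
\]
Taylor's formula and \eqref{eq:growth} give
\[
\Big|\int a\,d(Q-P^*)-\ell_{y,z}(a)\Big|\le C\|a\|_{C^2}\,G,\qquad a\in C^2(S).
\]
As $Q\to P^*$ weakly, both $U(Q-P^*)$ and $\Lambda(y,z)$ tend to zero in $C^2(S)$. By symmetry, $\ell_{y,z}(U(Q-P^*))=\int\Lambda(y,z)\,d(Q-P^*)$. Two applications of the last estimate therefore give
\[
E(Q-P^*,Q-P^*)=\ell_{y,z}(\Lambda(y,z))+o(1)\,G .
\]
Since $Q(O_i)\to\alpha_i$, the Cauchy--Schwarz inequality gives $2G\ge(1-2\varepsilon)|z|_A^2$ in a weak neighbourhood of $P^*$. In a possibly smaller neighbourhood, \eqref{eq:energy} yields
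\[
E(Q,Q)-c^*\le\ell_{y,z}(\Lambda(y,z))-(2-\varepsilon)G\le q(y,z)+3\varepsilon|z|_A^2-\varepsilon G .
\]
This is negative unless $y=0$ and $G=0$, that is, unless $Q=P^*$.

Finally, let $\|Q-P^*\|$ be small and positive. Then $R=2Q-P^*$ is a probability measure close to $P^*$ and different from it. Hence $4\,[E(P^*,Q)-E(Q,Q)]=c^*-E(R,R)>0$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $u$ be regular and doubly symmetric.
\begin{itemize}
\item[(i)] Every trajectory whose initial state has support $S$ converges weakly to a finitely supported Nash state.
\item[(ii)] There is a closed negligible set $\mathcal N\subset C(S)$ such that, for $\phi\notin\mathcal N$, the limit of $Q^\phi(t)$ is strongly uninvadable and is a strict local maximizer of the mean payoff in the weak topology. Each such maximizer is the limit for a nonempty open set of $\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
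Symmetry gives
\begin{equation}\label{eq:fisher}
\frac d{dt}E(Q(t),Q(t))=2\Var_{Q(t)}(UQ(t)),
\end{equation}
so the mean payoff increases to a limit $c_\infty$. By Lemma~\ref{lem:regret}, both $E(Q(t),\bar Q(t))$ and $\max_SU\bar Q(t)$ tend to $c_\infty$.

We treat the time averages first, much as in the fictitious play argument of \citet{MS}. By symmetry,
\[
\frac d{dt}\big[t^2E(\bar Q(t),\bar Q(t))\big]=2t\,E(Q(t),\bar Q(t)).
\]
Hence $E(\bar Q(t),\bar Q(t))\to c_\infty$, and every weak limit point of $\bar Q(t)$ is a Nash state. The limit set of a continuous curve in the compact metrizable space $\Delta$ is connected. There are finitely many Nash states, so $\bar Q(t)$ converges to one of them, say $P^*$.

Let $R$ be a weak limit point of $Q(t)$. Then $E(R,P^*)=\max_SUP^*$, so $R$ is supported in $\{x_1,\dots,x_k\}$. The variance in \eqref{eq:fisher} is integrable in time and has a bounded derivative, so it tends to zero. Thus $UR$ is constant on the support of $R$. The invertibility of \eqref{eq:border} leaves at most one such $R$ for each support. The limit set of $Q(t)$ is therefore finite, and being connected it is a single point. This proves (i).

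The basins of the Nash states now form a finite partition of $C(S)$. Let $\mathcal N$ be the union of the basins of those at which $J$ and $N$ are not both Hurwitz. By Theorem~\ref{thm:main}, $\mathcal N$ is negligible and its complement is open. Lemma~\ref{lem:max} describes the limits for $\phi\notin\mathcal N$. Lastly, any local maximizer $P$ of the mean payoff is a Nash state, as one sees by differentiating along $(1-s)P+s\delta_x$. The final assertion then follows from Lemma~\ref{lem:max} and Theorem~\ref{thm:main}(i).
\end{proof}

\section{Conclusions}

For generic $C^3$ games on a box, two finite matrices settle which states are asymptotically stable and which can be reached from typical positive continuous densities. The variational norm detects only the matrix $J$. A population with a density also feels $N$, on the time scale $\log t$. In generic doubly symmetric games, selection turns almost every such density into a strongly uninvadable polymorphism, although some strongly uninvadable polymorphisms are almost never reached.

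Two questions lie beyond these arguments. One is whether every positive continuous density converges in every analytic doubly symmetric game, regular or not. The other is whether there is an analogue of Theorem~\ref{thm:main} for periodic orbits of the drift equations, which would describe the long-run behaviour in games such as Example~\ref{ex:cycle}.

\section*{Appendix}

We first record two standard facts in the form used above. The second is the usual cone criterion for covering a set by Lipschitz hypersurfaces \citep[cf.][]{BL}.

\begin{lemma}\label{lem:voc}
Let $dq/d\tau=Mq+b(\tau)$ in a Banach space for $\tau\ge\tau_0$, where $M$ is a bounded operator and $b$ is continuous. Let $\gamma>0$.
\begin{itemize}
\item[(i)] If $\|e^{sM}\|\le e^{-\gamma s}$ for $s\ge0$, then $|q(\tau)|\le\max\{|q(\tau_0)|,\gamma^{-1}\sup_{[\tau_0,\tau]}|b|\}$, and $\limsup|q|\le\gamma^{-1}\limsup|b|$.
\item[(ii)] If $\|e^{-sM}\|\le e^{-\gamma s}$ for $s\ge0$ and $q,b$ are bounded, then $\sup|q|\le\gamma^{-1}\sup|b|$.
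\end{itemize}
\end{lemma}

\begin{proof}
In case (i), variation of constants gives, for $\tau\ge\tau_1\ge\tau_0$,
\[
|q(\tau)|\le e^{-\gamma(\tau-\tau_1)}|q(\tau_1)|+\big(1-e^{-\gamma(\tau-\tau_1)}\big)\gamma^{-1}\sup_{[\tau_1,\tau]}|b| .
\]
Both claims follow. In case (ii), boundedness gives $q(\tau)=-\int_\tau^\infty e^{(\tau-s)M}b(s)\,ds$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\mathcal E\subset C(S)$. Suppose that for each $\phi\in\mathcal E$ there is $\psi\in C(S)$ for which no sequences $s_n\downarrow0$ and $\psi_n\to\psi$ satisfy $\phi+s_n\psi_n\in\mathcal E$ for all $n$. Then $\mathcal E$ is negligible.
\end{lemma}

\begin{proof}
Let $(\psi^j)$ be a dense sequence of nonzero functions. Let $\mathcal E_{j,m}$ consist of those $\phi\in\mathcal E$ for which $\phi+s\psi'\notin\mathcal E$ whenever $0<s<1/m$ and $\|\psi'-\psi^j\|_\infty<1/m$. These sets cover $\mathcal E$.

Choose a continuous linear functional $\lambda$ with $\lambda(\psi^j)=1$. Cut $\mathcal E_{j,m}$ into countably many pieces, on each of which $\lambda$ varies by less than $1/m$. In a suitable order, the difference of two points of one piece is $s\psi^j+\chi$, with $0\le s<1/m$ and $\lambda(\chi)=0$. The definition of $\mathcal E_{j,m}$ forces $s\le m\|\chi\|_\infty$. So the piece is a Lipschitz graph over a subset of $\ker\lambda$. A real Lipschitz function on such a subset extends to all of $\ker\lambda$.
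\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix $k$ and an open face for each atom. The weights and positions of a Nash state $P=\sum_i\alpha_i\delta_{x_i}$ solve
\begin{equation}\label{eq:system}\tag{A.1}
UP(x_i)-UP(x_k)=0\quad(i<k),\qquad\nabla_iUP(x_i)=0\quad(i\le k).
\end{equation}
This system has as many equations as unknowns. At a nondegenerate Nash state, its derivative has the same kernel as $H$. Call a nondegenerate Nash state \emph{simple} if that kernel is trivial. Hyperbolic states are simple.

\emph{Step 1: continuation.}
Suppose that all Nash states of $u$ are simple. Let $u_n\to u$ in $C^3$, and let $P_n$ be Nash states of $u_n$. Along a subsequence, $P_n$ converges weakly to a Nash state $P^*$ of $u$, and $U_nP_n\to f^*$ in $C^2(S)$.

For large $n$, conditions (a) and (b) put every maximizer of $U_nP_n$ near some $x_i$ and in the same open face. By (c) there is at most one near each $x_i$. Hence $P_n$ has exactly $k$ atoms, its weights and positions converge to those of $P^*$, and it is simple. By the implicit function theorem, it is the unique solution of \eqref{eq:system} for $u_n$ near $P^*$. We call it the continuation of $P^*$.

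Taking $u_n=u$ shows that the compact set of Nash states is finite. In general, every Nash state of a payoff close to $u$ is simple and is the continuation of a Nash state of $u$. The matrices $J$ and \eqref{eq:border}, and also $N$ where it is defined, vary continuously under continuation. This proves openness.

\emph{Step 2: making all Nash states simple.}
By approximation we may assume that $u$ is a polynomial, symmetric if required. Let $\mathcal V$ be a finite-dimensional space of polynomials that contains the constants and all $u(\cdot,x')$, and let $m=\dim\mathcal V$. Let $\mathcal W$ consist of all polynomials up to a degree so large that their $2$-jets at any $m+1$ distinct points can be prescribed freely. For $r\in\mathcal W$ put
\[
u_r(x,x')=u(x,x')+r(x)+r(x').
\]
Then $U_rP\in r+\mathcal V$ for all $P\in\Delta$.

We use the parametric form of Sard's theorem. If the derivative of a smooth finite system of equations with respect to $r$ is onto, then for almost every $r$ its derivative with respect to the unknowns is onto at every solution. In particular, for almost every $r$ there is no solution if the equations outnumber the unknowns. By the choice of $\mathcal W$, this applies to each of the finitely many systems below.

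First take as unknowns $g\in\mathcal V$ and distinct points $x_1,\dots,x_{m+1}$ in given open faces. Impose $(r+g)(x_i)=0$ and $\nabla_i(r+g)(x_i)=0$. There is one equation too many. So for almost every $r$, no function in $r+\mathcal V$ has more than $m$ maximizers, and every Nash state of $u_r$ has $k\le m$ atoms.

Next, for almost every $r$ and every $k\le m$, the derivative of \eqref{eq:system} is invertible at all solutions. Each way in which Definition~\ref{def:nd} can fail extends \eqref{eq:system} to a system with one equation too many:
\begin{itemize}
\item A further maximizer in a face of dimension $j$ adds $j$ unknowns and $j+1$ equations.
\item A vanishing derivative in an active coordinate adds one equation.
\item A unit vector $v\in T_i$ with $A_iv=0$ adds $\dim T_i-1$ unknowns and $\dim T_i$ equations.
\end{itemize}
Hence all Nash states of $u_r$ are simple for almost every $r$.

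\emph{Step 3: making them regular.}
Let all Nash states of $u$ be simple, and let $P^*$ be one that is not regular. Take a smooth partition of unity with $\omega_i=1$ near $x_i$, and subtract
\[
\varepsilon\sum_i\alpha_i^{-1}\omega_i(x)\omega_i(x')
\]
from $u$. This changes $f^*$ by a constant, replaces $J$ by $J-\varepsilon I$, and subtracts $\varepsilon\operatorname{diag}(1/\alpha_i)$ from $(u(x_i,x_j))$. The determinant of \eqref{eq:border} becomes a polynomial in $\varepsilon$ whose coefficient of degree $|\mathcal I|-1$ is nonzero. So for all small $\varepsilon>0$, the matrices \eqref{eq:border} are invertible and $J$ has no eigenvalue on the imaginary axis.

Now add $\varepsilon'(f^*(x)+f^*(x'))$. This leaves $\Lambda$, $J$ and the determinants of \eqref{eq:border} unchanged. It multiplies $f^*$ by $1+\varepsilon'$, up to an additive constant, and so divides $N+I$ by $1+\varepsilon'$. For all small $\varepsilon'>0$, the state $P^*$ is therefore regular.

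By Step 1, if both perturbations are small, all Nash states remain simple and the number of those that are not regular decreases. Finitely many repetitions give a regular payoff. Every perturbation used is symmetric in $(x,x')$, so both density statements follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benyamini and Lindenstrauss(2000)]{BL}
Benyamini, Y., Lindenstrauss, J., 2000. \emph{Geometric Nonlinear Functional Analysis}, Vol.~1. American Mathematical Society.

\bibitem[Bomze(1990)]{Bom}
Bomze, I.M., 1990. Dynamical aspects of evolutionary stability. \emph{Monatsh. Math.} 110, 189--206.

\bibitem[Cressman(2005)]{Cre}
Cressman, R., 2005. Stability of the replicator equation with continuous strategy space. \emph{Math. Social Sci.} 50, 127--147.

\bibitem[Cressman and Hofbauer(2005)]{CH}
Cressman, R., Hofbauer, J., 2005. Measure dynamics on a one-dimensional continuous trait space: theoretical foundations for adaptive dynamics. \emph{Theor. Popul. Biol.} 67, 47--59.

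\bibitem[Cressman et~al.(2006)]{CHR}
Cressman, R., Hofbauer, J., Riedel, F., 2006. Stability of the replicator equation for a single species with a multi-dimensional continuous trait space. \emph{J. Theor. Biol.} 239, 273--288.

\bibitem[Desvillettes et~al.(2008)]{DJMR}
Desvillettes, L., Jabin, P.-E., Mischler, S., Raoul, G., 2008. On selection dynamics for continuous structured populations. \emph{Commun. Math. Sci.} 6, 729--747.

\bibitem[Eshel(1983)]{Esh}
Eshel, I., 1983. Evolutionary and continuous stability. \emph{J. Theor. Biol.} 103, 99--111.

\bibitem[Gorban(2007)]{Gor}
Gorban, A.N., 2007. Selection theorem for systems with inheritance. \emph{Math. Model. Nat. Phenom.} 2(4), 1--45. arXiv:cond-mat/0405451.

\bibitem[Harsanyi(1973)]{Har}
Harsanyi, J.C., 1973. Oddness of the number of equilibrium points: a new proof. \emph{Int. J. Game Theory} 2, 235--250.

\bibitem[Hingu et~al.(2016)]{HRS}
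Hingu, D., Mallikarjuna Rao, K.S., Shaiju, A.J., 2016. Evolutionary stability of polymorphic population states in continuous games. arXiv:1605.07544.

\bibitem[Hofbauer et~al.(2009)]{HSV}
Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.} 34, 263--269.

\bibitem[Jabin and Raoul(2011)]{JR}
Jabin, P.-E., Raoul, G., 2011. On selection dynamics for competitive interactions. \emph{J. Math. Biol.} 63, 493--517.

\bibitem[Losert and Akin(1983)]{LA}
Losert, V., Akin, E., 1983. Dynamics of games and genes: discrete versus continuous time. \emph{J. Math. Biol.} 17, 241--251.

\bibitem[Monderer and Shapley(1996)]{MS}
Monderer, D., Shapley, L.S., 1996. Fictitious play property for games with identical interests. \emph{J. Econ. Theory} 68, 258--265.

\bibitem[Oechssler and Riedel(2001)]{OR1}
Oechssler, J., Riedel, F., 2001. Evolutionary dynamics on infinite strategy spaces. \emph{Econ. Theory} 17, 141--162.

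\bibitem[Oechssler and Riedel(2002)]{OR2}
Oechssler, J., Riedel, F., 2002. On the dynamic foundation of evolutionary stability in continuous models. \emph{J. Econ. Theory} 107, 223--252.

\bibitem[Raoul(2012)]{Rao}
Raoul, G., 2012. Local stability of evolutionary attractors for continuous structured populations. \emph{Monatsh. Math.} 165, 117--144.

\bibitem[van Veelen and Spreij(2009)]{VS}
van Veelen, M., Spreij, P., 2009. Evolution in games with a continuous action space. \emph{Econ. Theory} 39, 355--376.

\bibitem[Zeeman(1980)]{Zee}
Zeeman, E.C., 1980. Population dynamics from game theory. In: \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. 819, Springer, 471--497.

\end{thebibliography}

\end{document}
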